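\documentclass[journal]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\def\startprf{{\emph{Proof}. }}
\def\endprf{{$\hfill\square$\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pl}{P_{\mathrm{lin}}}
\newcommand{\Pw}{P_{\mathrm{wf}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Minimum Power for Stabilization by Jump Linear Controllers Across an AWGN Fading Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies the average transmit power needed to stabilize a linear process across a finite-state block-fading additive white Gaussian noise (AWGN) channel when the controller is jump linear, that is, linear with coefficients that depend on time and on the current channel state. The gains are nonzero and known at both ends. The controller may have any order, and the encoder may be any causal map with output feedback. For independent fading, and for Markov fading with blocks at least as long as the state dimension, we show that the infimum of the power needed for mean-square stability is the value of a geometric program with majorization constraints. In both cases, a periodic jump linear controller needs the same power even to keep the state bounded in probability. Under independent fading with gains of unequal magnitude, this power strictly exceeds the water-filling power.
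\end{abstract}

\section{Introduction}

The transmit power that a feedback loop needs depends on the channel, and it may also depend on what the two ends are allowed to compute. For state feedback over a single additive white Gaussian noise (AWGN) channel with constant gain, linear time-invariant designs are as good as any others \cite{BMF,FMS}. This is no longer so over parallel channels \cite{HSKH} or over fading channels \cite{XXX}.

This note concerns the block-fading model of Su, Gupta and Chesi \cite{SGC}, in which both ends know the current gain. They assign a power level to each channel state and find the best levels by a geometric program. The solution differs from water-filling \cite{GV}, and they attribute the difference to the stabilization objective. For vector processes they optimize within a time-division scheme, which they note is not optimal. Their converse uses the power level as a bound conditionally on the past. It therefore does not cover encoders whose power reacts to the history, and such encoders are known to be useful on AWGN channels with erasures \cite{SX}. One may then ask whether the geometric program expresses a limit that \emph{no} encoder can get around.

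We leave the encoder free and require the controller to be \emph{jump linear}: its coefficients may depend on time and on the current channel state. This is the usual class of controllers for randomly switched systems \cite{CFM}. Such a controller can retain information about past channel states, since they select the matrices that multiply its state. The jump linear encoder of \cite{LET} attains the water-filling capacity by this mechanism. The closest exact results on linear designs restrict both ends to be linear and do not adapt them to a fading gain: \cite{XX} treats independent and identically distributed (i.i.d.) fading, while \cite{CWQ} and the recent \cite{JLHC} obtain majorization conditions for parallel channels. We borrow the use of majorization from the last two works, and the view of transmit power as a minimum control energy from \cite{BMF,LET}.

Our main contribution is the exact power threshold for jump linear controllers of arbitrary order with arbitrary causal encoders. We find it for i.i.d. fading with any block length, and for Markov fading when the block length is at least the state dimension, as it is in \cite{SGC}. For scalar processes the threshold is the value of the program in \cite{SGC}. For vector processes it is given by a different geometric program, which can be strictly cheaper than their time division. Moreover, if the controller is periodic, weakening mean-square stability to boundedness in probability saves no power. In contrast, any power above water-filling gives mean-square stability when only the encoder is jump linear. In this sense the gap to water-filling is caused by the structure of the controller rather than by the mean-square criterion. For Markov fading with shorter blocks we obtain only bounds.

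\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, $\preceq$ for the semidefinite order and $\mathbf e_b$ for the $b$-th unit vector. The leading $p\times p$ submatrix of $H$ is $H^{[p]}$. Logarithms are natural. A function of the channel state written without its index, as in $\E[g^{-2}]$, is averaged under the stationary distribution.

\section{Problem Formulation}

The process is
\begin{equation}
Z(k+1)=AZ(k)+BU(k),\qquad Z(k)\in\mathbb R^l,\label{eq:plant}
\end{equation}
where $(A,B)$ is controllable and the eigenvalues of $A$ satisfy $|\lambda_1|\ge\cdots\ge|\lambda_l|>1$. The initial state has a finite covariance $\Sigma_0\succ0$. In the $j$-th block, $jn\le k<(j+1)n$ with $n\ge1$, the channel is
\[
Y(k)=g_{\sigma(j)}X(k)+W(k).
\]
The noise is i.i.d. Gaussian with mean zero and variance $N>0$, and $g_1,\ldots,g_m$ are nonzero. The sequence $\sigma$ is a stationary irreducible Markov chain with transition matrix $Q=[q_{rs}]$ and distribution $\pi$. The i.i.d. case is $q_{rs}=\pi_s$. We assume that $Z(0)$, $W$ and $\sigma$ are independent.

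The input $X(k)$ is any measurable function of $Z(0),\ldots,Z(k)$, of $Y(0),\ldots,Y(k-1)$ and of $\sigma(0),\ldots,\sigma(j)$. Its power is $\limsup_{t}\frac1t\sum_{k<t}\E[X^2(k)]$. A \emph{jump linear controller} has the form
\begin{equation}
\begin{bmatrix}\eta(k+1)\\U(k)\end{bmatrix}
=K_{k,\sigma(j)}\begin{bmatrix}\eta(k)\\Y(k)\end{bmatrix},\qquad\eta(0)=0,\label{eq:ctrl}
\end{equation}
with deterministic matrices $K_{k,s}$ and a state $\eta$ of any finite dimension. It is \emph{periodic} if $K_{k+Jn,s}=K_{k,s}$ for some $J\ge1$ and all $k,s$. We consider four requirements:
\begin{itemize}
\item[(S1)] $\E|Z(k)|^2\to0$;
\item[(S2)] $\sup_k\E|Z(k)|^2<\infty$;
\item[(S3)] the controller is periodic and $\sup_k\E[|Z(k)|^2+|\eta(k)|^2]<\infty$;
\item[(S4)] the controller is periodic and $\sup_k\Pr(|Z(k)|>c)\to0$ as $c\to\infty$.
\end{itemize}
For a given requirement, let $P^*$ be the infimum of the power over all encoders and jump linear controllers that meet it. Our question is to find $P^*$. Since (S1) implies (S2) and (S3) implies (S4), it suffices to give schemes for (S1) and (S3) and converses for (S2) and (S4).

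Put $M=A^n$, $a_i=n\log|\lambda_i|$ and $d=\min\{n,l\}$. For $v\in\mathbb R^m$ define
\[
\Lambda(v)=-\tfrac12\log\rho\big(Q^\top\diag(e^{-2v_1},\ldots,e^{-2v_m})\big).
\]
An \emph{allocation} $R$ consists of vectors $R_i=(R_{s,i})_{s}\in[0,\infty)^m$, $i=1,\ldots,l$, with $R_i=0$ for $i>d$. Its power is the convex function
\[
\cP(R)=\sum_{s}\frac{\pi_sN}{g_s^2}\Big(e^{\frac2n\sum_iR_{s,i}}-1\Big).
\]
Let $\Pl$ be the minimum of $\cP(R)$ over the allocations satisfying
\begin{equation}
\sum_{i\le p}\Lambda(R_i)\ge\sum_{i\le p}a_i,\qquad p=1,\ldots,l.\label{eq:feas}
\end{equation}

\begin{rem}\label{rem:slack}
Adding $\varepsilon$ to every entry of $R_1$ raises each left side of \eqref{eq:feas} by $\varepsilon$ and multiplies $\cP(R)+N\E[g^{-2}]$ by $e^{2\varepsilon/n}$. Hence $\Pl\le P$ whenever, for every $\varepsilon>0$, some allocation of power at most $P+\varepsilon$ satisfies \eqref{eq:feas} up to an error $l\varepsilon$.
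\end{rem}

The first lemma turns allocations into schemes. It uses the estimate-then-control structure of \cite{KLGL,SGC} and a vector form of feedback refinement \cite{SK}.

\begin{lem}\label{lem:ach}
For every $P>\Pl$, each of (S1) and (S3) can be met with power at most $P$.
\end{lem}
\startprf
\emph{One block.} Let the gain be $g$. Let $\theta\in\mathbb R^l$ be independent of the noise in the block, with $\E[\theta\theta^\top]\preceq\Sigma$ for a diagonal $\Sigma\succ0$. Take $v_1,\ldots,v_l\ge0$, at most $n$ of them nonzero, and put $S=e^{\frac2n\sum v_i}-1$. We claim that a linear scheme with $\E[X^2(k)]\le NS/g^2$ estimates $\theta$ with an error whose second moment is at most $\diag(e^{-2v_i})\Sigma$.

By scaling, let $\Sigma=I$ and $N=1$. The second moments of a fixed linear scheme are monotone in $\E[\theta\theta^\top]$, so let this matrix equal $I$. Choose an $n\times l$ matrix $F$ with $F^\top F=\diag(e^{2v_i}-1)$. By the geometric mean decomposition \cite{JHL}, every real positive definite matrix is orthogonally similar to one whose Cholesky factor has constant diagonal. After multiplying $F$ on the left by an orthogonal matrix, we thus have
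\[
I+FF^\top=(1+S)\Delta\Delta^\top
\]
with $\Delta$ unit lower triangular. Stack the signals of the block and send $gX=\Delta^{-1}(F\theta+W)-W$. This is causal, because $\Delta^{-1}-I$ is strictly lower triangular and the encoder knows the past noise. Now $\E[YY^\top]=(1+S)I$, so $g^2\E[X^2(k)]=S$. The linear least-squares estimate from $\Delta Y=F\theta+W$ has error matrix $(I+F^\top F)^{-1}$. This proves the claim.

\emph{One frame.} By Remark \ref{rem:slack}, there is an allocation of power less than $P$ for which all inequalities \eqref{eq:feas} are strict. A vector weakly submajorized by $x$ lies entrywise below a convex combination of permutations of $x$ \cite{MOA}. Using the slack to make the weights rational, we find permutations $\tau_1,\ldots,\tau_b$ of $\{1,\ldots,l\}$ with
\begin{equation}
\frac1b\sum_{h=1}^b\Lambda(R_{\tau_h(i)})>a_i,\qquad i=1,\ldots,l.\label{eq:perm}
\end{equation}
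A frame consists of $J=b\nu$ blocks, and each $\tau_h$ is used in $\nu$ consecutive blocks. Choose real Jordan coordinates in which the $i$-th column of $A^k$ is $O(k^l|\lambda_i|^k)$.

Suppose that the vector $\theta$ to be sent in a frame has second moment at most $I$, conditionally on each value of the first channel state. In a block with state $s$ and permutation $\tau$, apply the one-block scheme to the current error $\tilde\theta$ with $v_i=R_{s,\tau(i)}$. Counting blocks from the start of the frame, the Markov property gives by induction
\begin{gather*}
\E[\tilde\theta\tilde\theta^\top1_{\{\sigma(j)=s\}}]\preceq\diag_i(w_{s,i}(j)),\\
w_i(0)=\pi,\qquad w_i(j+1)=Q^\top\diag_s(e^{-2R_{s,\tau(i)}})\,w_i(j),
\end{gather*}
provided that block $j$ uses $\Sigma=\diag_i(w_{s,i}(j))/\pi_s$. All coefficients then depend only on time and on the current state, and $\E[X^2(k)]\le\cP(R)$. By the Perron--Frobenius theorem,
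\[
w_i(J)=O\big(e^{-2\nu\sum_h\Lambda(R_{\tau_h(i)})}\big)\quad\text{as }\nu\to\infty.
\]
By \eqref{eq:perm}, we can fix $\nu\ge l$ so large that $M^J\tilde\theta$, at the end of the frame, has second moment at most $I/2$ conditionally on each value of the next channel state.

\emph{The loop.} The controller keeps a vector $\bar Z$, initially zero, and applies $U=K\bar Z$ with $A+BK$ nilpotent. It propagates $\bar Z$ by \eqref{eq:plant}. In each frame the encoder sends the value $\theta$ of $Z-\bar Z$ at the start of the frame. At the end, the controller adds $M^J(\theta-\tilde\theta)$ to $\bar Z$, so that the next vector to be sent is $M^J\tilde\theta$. Choose units with $\E[Z(0)Z(0)^\top]\preceq I$. Repeating the same frame gives (S3). Dividing the design matrices $\Sigma$ by two after each frame gives (S1).
\endprf

For (S4) we need a standard consequence of the multiplicative ergodic theorem, whose proof we include. We use that theorem in the following form \cite{Ru}. For a stationary ergodic sequence of uniformly bounded matrices, the $i$-th roots of the singular values of the $i$-fold product converge almost surely to constants, and the smallest limit is the growth factor of some nonzero vector.

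\begin{lem}\label{lem:met}
Let $\Theta_0,\Theta_1,\ldots$ be a stationary ergodic sequence of uniformly bounded $D\times D$ matrices, and let
\[
\cS_j=\{x:\limsup_i i^{-1}\log|\Theta_i\cdots\Theta_jx|\le0\}.
\]
Almost surely, each $\Theta_j$ induces a bijection $\mathbb R^D/\cS_j\to\mathbb R^D/\cS_{j+1}$. The inverse of the composite map $\mathbb R^D/\cS_0\to\mathbb R^D/\cS_i$ has norm $O(e^{-\delta i})$ for a deterministic $\delta>0$.
\end{lem}
\startprf
The induced maps are injective by definition. So $\dim\cS_j$ is monotone and stationary, hence constant, and the maps are bijective. Identify the quotients with $\cS_j^\perp$. By the multiplicative ergodic theorem for the induced maps, it suffices to show that a vector $w\in\cS_0^\perp$ is zero if its induced trajectory $w_i$ grows subexponentially.

Fix $\varepsilon>0$. By bounded convergence there is $\nu$ such that $f_k=\log^+\|\Theta_{k+\nu-1}\cdots\Theta_k|_{\cS_k}\|$ has mean at most $\varepsilon\nu$. Cut products into pieces of length $\nu$, using the best of the $\nu$ offsets. Birkhoff's theorem gives, uniformly in $h<i$,
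\[
\log\|\Theta_{i-1}\cdots\Theta_h|_{\cS_h}\|\le O(1)+\frac1\nu\sum_{k<i}f_k\le O(1)+2\varepsilon i.
\]
The $\cS_i$-component of $\Theta_{i-1}\cdots\Theta_0w$ is a sum of $i$ such products, possibly empty, applied to vectors of size $O(|w_h|)$ with $h<i$. It is therefore $O(e^{4\varepsilon i})$. As $\varepsilon$ is arbitrary, $w\in\cS_0$, so $w=0$.
\endprf

The next lemma is the core of the converse. It replaces the encoder and the controller by $l\times l$ matrices.

\begin{lem}\label{lem:conv}
Suppose that (S2) or (S4) is met with power $P<\infty$, and let $\varepsilon>0$. For some $T\ge1$ there are real positive definite $l\times l$ matrices $H_{j,s}$, $-1\le j<T$, and $G_{j,s}$, $0\le j<T$, such that for $0\le j<T$ and all $r,s$,
\begin{gather}
G_{j,s}\preceq H_{j,s},\qquad\rank(H_{j,s}-G_{j,s})\le n,\label{eq:c1}\\
H_{j-1,r}\succeq e^{-\varepsilon}\sum_sq_{rs}M^\top G_{j,s}M,\label{eq:c2}\\
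H_{-1,s}\preceq e^{\varepsilon T}H_{T-1,s},\label{eq:c3}\\
\frac1T\sum_{j=0}^{T-1}\sum_s\frac{\pi_sN}{g_s^2}\bigg[\Big(\frac{\det H_{j,s}}{\det G_{j,s}}\Big)^{\frac1n}-1\bigg]\le P+\varepsilon.\label{eq:c4}
\end{gather}
In the i.i.d. case, $H_{j,s}$ does not depend on $s$.
\end{lem}
\startprf
\emph{Step 1: responses.} Let $\xi(j)=(Z(jn),\eta(jn))$ and $C=[I\ \ 0]$. Stack the signals of block $j$ into $X_j,W_j,Y_j\in\mathbb R^n$. By \eqref{eq:plant} and \eqref{eq:ctrl},
\[
\xi(j+1)=\cA_{j,\sigma(j)}\xi(j)+\cB_{j,\sigma(j)}Y_j
\]
with deterministic matrices $\cA_{j,s},\cB_{j,s}$. The controller sees the process only through $Y$, so
\begin{equation}
\cA_{j,s}(z,0)=(Mz,0).\label{eq:inv}
\end{equation}
We abbreviate $\cA_j=\cA_{j,\sigma(j)}$ and $\cB_j=\cB_{j,\sigma(j)}$. A \emph{trajectory} is a solution of the noise-free system
\begin{equation}
x(i+1)=\cA_ix(i)+g_{\sigma(i)}\cB_iu(i).\label{eq:free}
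\end{equation}

The variables $W(k)/\sqrt N$ and the components of $\Sigma_0^{-1/2}(Z(0)-\E Z(0))$ are orthonormal given $\sigma$. The \emph{response} to such a variable $\zeta$ is
\[
x(i)=\E[\xi(i)\zeta\mid\sigma],\qquad u(i)=\E[X_i\zeta\mid\sigma].
\]
By causality, $u(i)$ depends only on $\sigma(0),\ldots,\sigma(i)$. The responses to the initial state are trajectories with $x(0)=(\Sigma_0^{1/2}\mathbf e_b,0)$. The response to the $b$-th noise sample of block $j$ vanishes before that block, solves \eqref{eq:free} for $i>j$, and has
\begin{equation}
\begin{aligned}
u(j)&=\sqrt N L_j\mathbf e_b,\\
x(j+1)&=\sqrt N\cB_j(I+g_{\sigma(j)}L_j)\mathbf e_b.
\end{aligned}\label{eq:resp}
\end{equation}
Here $L_j=N^{-1}\E[X_jW_j^\top\mid\sigma]$ is strictly lower triangular.

\emph{Step 2: costs under (S2).} Put $\beta=1$ and call every trajectory admissible. Define its cost from block $j$ on as $\sum_{j\le i<T}|u(i)|^2+|Cx(T)|^2$. Let $\mathcal E_T$ be the total expected cost of the responses to the initial state and to the noise in blocks $0,\ldots,T-1$, each counted from its own block on. Bessel's inequality, conditionally on $\sigma$, bounds $\mathcal E_T$ by $\sum_{i<T}\E|X_i|^2+\E|Z(Tn)|^2$. Thus
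\begin{equation}
\mathcal E_T\le nPT+o(T).\label{eq:bessel}
\end{equation}

\emph{Step 3: costs under (S4).} There is now no bound on $\E|Z|^2$, so we replace the terminal cost by a linear constraint. Take the period $J$ to be a multiple of the period of $Q$. The shift by $J$ blocks is then ergodic, conditionally on each of the finitely many cyclic classes of $\sigma(0)$.

Let $\Phi(i,j)=\cA_{i-1}\cdots\cA_j$ and $\cN_j=\bigcap_{i\ge j}\ker C\Phi(i,j)$, and let $\Pi_j$ be the orthogonal projection onto $\cN_j^\perp$. We have $\cA_j\cN_j\subset\cN_{j+1}$. Apply Lemma \ref{lem:met} to
\[
\Theta_i=\Pi_{(i+1)J}\Phi((i+1)J,iJ),
\]
for which $\cN_{iJ}\subset\cS_i$. Let $\Psi_{iJ}$ be the quotient map onto $\mathbb R^D/\cS_i$ followed by the inverse map in that lemma. For other times put $\Psi_h=\Psi_{iJ}\Phi(iJ,h)$, where $iJ\ge h$. Almost surely, with a deterministic $\delta>0$,
\begin{equation}
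\Psi_{h+1}\cA_h=\Psi_h,\quad\Psi_h\cN_h=0,\quad\|\Psi_h\|=O(e^{-\delta h}).\label{eq:psi}
\end{equation}
Also $\Psi_h(z,0)\ne0$ for $z\ne0$. Indeed, $\cN_i\subset\ker C$ and \eqref{eq:inv} give $|\Pi_i\Phi(i,h)(z,0)|\ge|M^{i-h}z|$, which grows exponentially.

Call a trajectory admissible if $\Psi_ix(i)\to0$ almost surely. Moving the time origin by $J$ blocks composes all later $\Psi_i$ with one bijection. So this condition does not depend on any initial segment of $\sigma$, and it is invariant under that shift.

All responses are admissible. To see this, observe that almost surely there is an integer $\nu_i$ such that
\[
|\Pi_ix|\le\nu_i\sum_{h=0}^{\nu_i}|C\Phi(i+h,i)x|\quad\text{for all }x,
\]
and the law of the least such integer is periodic in $i$. For fixed $h$, the vector $C\Phi(i+h,i)\xi(i)$ differs from $Z((i+h)n)$ by a bounded linear function of $Y_i,\ldots,Y_{i+h-1}$. Since $\E|Y_i|^2=O(i)$, (S4) implies $|\Pi_i\xi(i)|/i\to0$ in probability. By \eqref{eq:psi}, $\Psi_i\xi(i)\to0$ in probability. On the other hand,
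\[
\Psi_i\xi(i)=\Psi_0\xi(0)+\sum_{h<i}\Psi_{h+1}\cB_hY_h,
\]
and $\sum_he^{-\delta h}\E[|Y_h|^2\mid\sigma]^{1/2}<\infty$ almost surely. So $\Psi_i\xi(i)$ converges almost surely and in conditional mean square, and its limit is zero. Hence $\Psi_ix(i)=\E[\Psi_i\xi(i)\zeta\mid\sigma]\to0$.

Fix $\beta$ with $\max\{e^{-\varepsilon},e^{-2\delta}\}<\beta<1$. Define the cost from block $j$ on as $\sum_{i\ge j}\beta^{i-j}|u(i)|^2$, and define $\mathcal E_T$ as before. Bessel's inequality now gives
\[
\mathcal E_T\le(1-\beta)\sum_{h\ge0}\beta^h\sum_{i<T+h}\E|X_i|^2,
\]
so \eqref{eq:bessel} holds again.

\emph{Step 4: the matrices.} In either case, let $V_{j,s}(x)$ be $\beta$ times the infimum of the expected cost from block $j+1$ on, given $\sigma(j)=s$. The infimum is over admissible trajectories with $x(j+1)=x$ in which $u(i)$ is a function of $\sigma(j+1),\ldots,\sigma(i)$. The constraints are linear and the cost is quadratic. So $V_{j,s}$ is finite on a subspace, where it is a nonnegative quadratic form. In the i.i.d. case it does not depend on $s$. Conditioning on the next channel state gives
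\begin{multline}
V_{j-1,r}(x)\ge\beta\sum_sq_{rs}\inf_u\big\{|u|^2\\
+V_{j,s}(\cA_{j,s}x+g_s\cB_{j,s}u)\big\}.\label{eq:bellman}
\end{multline}

Under (S2), $V_{j,s}$ is finite everywhere. Under (S4), it is finite on the range of $\cB_{j,s}$, because the responses \eqref{eq:resp} have finite cost and $I+g_sL_j$ is invertible. It is also finite on all vectors $(z,0)$. For $j=0$ this follows from the responses to the initial state, and for larger $j$ from \eqref{eq:inv} and \eqref{eq:bellman}. We may therefore define
\begin{align*}
z^\top H_{j,s}z&=V_{j,s}(z,0),\qquad u^\top\Gamma_{j,s}u=V_{j,s}(g_s\cB_{j,s}u),\\
z^\top G_{j,s}z&=\min_u\big\{|u|^2+V_{j,s}((z,0)+g_s\cB_{j,s}u)\big\},
\end{align*}
and $H_{-1,r}=\beta\sum_sq_{rs}M^\top G_{0,s}M$. Then \eqref{eq:c2} follows from \eqref{eq:inv} and \eqref{eq:bellman}.

The form in braces has diagonal blocks $H_{j,s}$ and $I+\Gamma_{j,s}$ in the variables $(z,u)$. Eliminating $u\in\mathbb R^n$ leaves $G_{j,s}$, which proves \eqref{eq:c1}. Eliminating $z$ leaves a matrix that is at least $I$. Hence, if $H_{j,s}\succ0$,
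\begin{equation}
\det G_{j,s}\,\det(I+\Gamma_{j,s})\ge\det H_{j,s},\label{eq:det}
\end{equation}
and in particular $G_{j,s}\succ0$.

Under (S2), $H_{T-1,s}=I$, and backward induction gives positive definiteness. The responses to the initial state and \eqref{eq:bessel} give $G_{0,s}=O(T)$, so \eqref{eq:c3} holds for large $T$. Under (S4), an admissible trajectory from $x(j+1)=(z,0)$ satisfies
\[
\Psi_{j+1}(z,0)=-\sum_{i>j}g_{\sigma(i)}\Psi_{i+1}\cB_iu(i).
\]
Let $z\ne0$. Since $\beta>e^{-2\delta}$, the Cauchy--Schwarz inequality bounds the cost below by a positive random variable that does not depend on $u$. Thus $H_{j,s}\succ0$. For $j\ge0$ these matrices are periodic in $j$ and independent of $T$, so \eqref{eq:c3} again holds for large $T$.

\emph{Step 5: the power.} Condition on $\sigma(0),\ldots,\sigma(j)$ with $\sigma(j)=s$, and put $\Delta=I+g_sL_j$. Then $\det\Delta=1$ and $\tr\Delta^\top\Delta=n+g_s^2\tr L_j^\top L_j$. By \eqref{eq:resp} and the Markov property, the $n$ responses to the noise of block $j$ have total expected cost at least
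\begin{align*}
&N\tr L_j^\top L_j+\frac{N}{g_s^2}\tr\Delta^\top\Gamma_{j,s}\Delta\\
&\quad=\frac N{g_s^2}\big[\tr\Delta^\top(I+\Gamma_{j,s})\Delta-n\big]\\
&\quad\ge\frac{nN}{g_s^2}\big[\det(I+\Gamma_{j,s})^{1/n}-1\big].
\end{align*}
The last step is the AM--GM inequality. Taking expectations, summing over $j<T$ and using \eqref{eq:bessel} and \eqref{eq:det}, we obtain \eqref{eq:c4} for large $T$.
\endprf

\section{The i.i.d. case}

In this section $\Lambda(v)=-\frac12\log\sum_s\pi_se^{-2v_s}$, which is concave, and we write $H_j$ for $H_{j,s}$. We treat scalar processes first.

\subsection{Scalar systems}

\begin{thm}\label{thm:scalar}
Let the fading be i.i.d., $l=1$ and $A=\lambda$. For each of (S1)--(S4), $P^*$ is the minimum of $\sum_s\pi_sP_s$ over $P_s\ge0$ subject to
\[
\lambda^{2n}\sum_s\pi_s\Big(\frac{N}{g_s^2P_s+N}\Big)^n\le1.
\]
\end{thm}
\startprf
The substitution $R_{s,1}=\frac n2\log(1+g_s^2P_s/N)$ shows that this minimum is $\Pl$.

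``$\le$'' This is Lemma \ref{lem:ach}.

``$\ge$'' Apply Lemma \ref{lem:conv} and put $R_{s,1}(j)=\frac12\log(H_j/G_{j,s})\ge0$. By \eqref{eq:c2},
\[
\log H_{j-1}-\log H_j\ge-\varepsilon+2a_1-2\Lambda(R_1(j)).
\]
Let $\bar R$ be the average of $R(j)$ over $0\le j<T$. Summing and using \eqref{eq:c3} and concavity gives $\Lambda(\bar R_1)\ge a_1-\varepsilon$. By \eqref{eq:c4} and convexity, $\cP(\bar R)\le P+\varepsilon$. Remark \ref{rem:slack} completes the proof.
\endprf

\begin{rem}
This is the value obtained in \cite{SGC}, under complementary hypotheses. There the power is fixed by the current channel state and the controller is arbitrary. Here the encoder is arbitrary and the controller is jump linear.
\end{rem}

\subsection{Vector systems}

\begin{thm}\label{thm:iid}
Let the fading be i.i.d. For all $n$ and $l$, and for each of (S1)--(S4), $P^*=\Pl$.
\end{thm}
\startprf
``$\le$'' This is Lemma \ref{lem:ach}.

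``$\ge$'' Take the matrices of Lemma \ref{lem:conv}. Write the eigenvalues of $H_j^{-1}G_{j,s}$ in increasing order as $e^{-2R_{s,i}(j)}$, $i=1,\ldots,l$. By \eqref{eq:c1}, $R(j)$ is an allocation. By \eqref{eq:c4}, its average $\bar R$ has power at most $P+\varepsilon$.

Pass to a unitary basis of $\mathbb C^l$ in which $M$ is upper triangular with diagonal $\lambda_1^n,\ldots,\lambda_l^n$. Then $(M^*GM)^{[p]}=(M^{[p]})^*G^{[p]}M^{[p]}$. Fix $j$ and $p$, and let
\[
\Omega_s=(H_j^{[p]})^{-1/2}G_{j,s}^{[p]}(H_j^{[p]})^{-1/2}.
\]
By the Courant--Fischer theorem, the $i$-th smallest eigenvalue of $\Omega_s$ is at least $e^{-2R_{s,i}(j)}$. By Ky Fan's theorem, the eigenvalue vector of a sum of Hermitian matrices is majorized by the sum of their ordered eigenvalue vectors \cite{MOA}. The product of positive coordinates is Schur concave, so
\[
\det\sum_s\pi_s\Omega_s\ge\prod_{i\le p}\sum_s\pi_se^{-2R_{s,i}(j)}.
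\]
Taking leading minors in \eqref{eq:c2} now yields
\[
\log\frac{\det H_{j-1}^{[p]}}{\det H_j^{[p]}}\ge-p\varepsilon+2\sum_{i\le p}\big(a_i-\Lambda(R_i(j))\big).
\]
By \eqref{eq:c3}, the left sides sum over $j$ to at most $p\varepsilon T$. Concavity gives $\sum_{i\le p}\Lambda(\bar R_i)\ge\sum_{i\le p}a_i-p\varepsilon$, and Remark \ref{rem:slack} applies.
\endprf

\section{The Markov chain case}

For Markov fading $H_{j,s}$ depends on $s$, so the matrices $G_{j,s}$ have no common normalization. We use their Cholesky pivots in place of eigenvalues.

\begin{thm}\label{thm:markov}
Let $Q$ be irreducible and $n\ge l$. For each of (S1)--(S4), $P^*=\Pl$.
\end{thm}
\startprf
``$\le$'' This is Lemma \ref{lem:ach}.

``$\ge$'' Take the matrices of Lemma \ref{lem:conv}, in the basis used for Theorem \ref{thm:iid}. For $H\succ0$ define
\[
\phi_i(H)=\min\{x^*Hx:\ x_i=1,\ x_h=0\text{ for }h>i\}.
\]
This function is monotone, homogeneous and superadditive. It equals $\det H^{[i]}/\det H^{[i-1]}$. Hence $\prod_i\phi_i(H)=\det H$ and $\phi_i(M^*HM)=e^{2a_i}\phi_i(H)$. Put
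\[
R_{s,i}(j)=\tfrac12\log\big(\phi_i(H_{j,s})/\phi_i(G_{j,s})\big)\ge0.
\]
Since $d=l$, this is an allocation. Its average $\bar R$ has power at most $P+\varepsilon$ by \eqref{eq:c4}.

Fix $i$ and let $h_{j,s}=\log\phi_i(H_{j,s})$. From \eqref{eq:c2},
\[
h_{j-1,r}\ge-\varepsilon+2a_i+\log\sum_sq_{rs}e^{h_{j,s}-2R_{s,i}(j)}.
\]
Let $\bar h_s$ be the average of $h_{j,s}$ over $0\le j<T$. The right side is convex in the exponents, so averaging and using \eqref{eq:c3} gives
\[
\sum_sq_{rs}e^{-2\bar R_{s,i}}e^{\bar h_s}\le e^{2\varepsilon-2a_i}e^{\bar h_r}\quad\text{for all }r.
\]
Thus $\rho(Q\diag_s(e^{-2\bar R_{s,i}}))\le e^{2\varepsilon-2a_i}$, which says that $\Lambda(\bar R_i)\ge a_i-\varepsilon$. Summing over $i\le p$ and applying Remark \ref{rem:slack} finishes the proof.
\endprf

\begin{rem}
For Markov fading with $n<l$ we do not determine $P^*$. Lemma \ref{lem:ach} still gives $P^*\le\Pl$, and the proof above bounds $P^*$ below by the same program with $d$ replaced by $l$. The two bounds may differ because an update of rank $n$ can change more than $n$ pivots.
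\end{rem}

\section{Minimum average transmit power}

We now compute $\Pl$ and compare it with time division and with water-filling.

\begin{cor}\label{cor:gp}
Under the hypotheses of Theorem \ref{thm:iid} or Theorem \ref{thm:markov}, $P^*+N\E[g^{-2}]$ is the value of the geometric program
\[
\begin{array}{cl}
\displaystyle\min_{y_{s,i},\,v_{s,i},\,\rho_i>0}&\displaystyle\sum_s\frac{\pi_sN}{g_s^2}\prod_{i\le d}y_{s,i}^{1/n}\\[3mm]
\text{s.t.}&\rho_i^{-1}y_{s,i}^{-1}v_{s,i}^{-1}\sum_rq_{rs}v_{r,i}\le1,\quad y_{s,i}^{-1}\le1,\\[1mm]
&\prod_{i\le p}|\lambda_i|^{2n}\prod_{i\le\min\{p,d\}}\rho_i\le1,
\end{array}
\]
with constraints for $s\le m$, $i\le d$ and $p\le l$.
\end{cor}
\startprf
Put $y_{s,i}=e^{2R_{s,i}}$. By the Perron--Frobenius theorem, the first family of constraints has a positive solution $v$ if and only if $e^{-2\Lambda(R_i)}\le\rho_i$ for every $i\le d$. The last family then expresses \eqref{eq:feas}.
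\endprf

\begin{cor}\label{cor:closed}
Let the fading be i.i.d. and put $\mu=n/(n+d)$. Then
\begin{equation}
P^*\ge N\Big(|\det A|^2\,\E\big[|g|^{-2\mu}\big]^{1/\mu}-\E[g^{-2}]\Big),\label{eq:closed}
\end{equation}
with equality if $|\lambda_d|^{2n}\,\E[|g|^{-2\mu}]\ge\max_s|g_s|^{-2\mu}$.
\end{cor}
\startprf
For an allocation satisfying \eqref{eq:feas}, let $y_s=e^{\frac2n\sum_iR_{s,i}}$. H\"older's inequality and the constraint $p=l$ give
\[
\E[y^{-n/d}]^d\le\prod_{i\le d}e^{-2\Lambda(R_i)}\le|\det A|^{-2n}.
\]
A second use of H\"older's inequality gives
\[
\E[|g|^{-2\mu}]\le\E[y/g^2]^\mu\,\E[y^{-n/d}]^{1-\mu}\le\frac{\E[y/g^2]^\mu}{|\det A|^{2\mu}},
\]
which proves \eqref{eq:closed}. Now let $x_i=a_i$ for $i<d$ and $x_d=\sum_{i\ge d}a_i$, and set
\[
e^{-2R_{s,i}}=e^{-2x_i}|g_s|^{-2\mu}/\E[|g|^{-2\mu}],\qquad i\le d.
\]
The stated condition makes $R_{s,i}\ge0$. We have $\Lambda(R_i)=x_i$, so \eqref{eq:feas} holds, and all the inequalities above are equalities.
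\endprf

\begin{rem}\label{rem:tdma}
The time-division scheme of \cite{SGC} assumes that $l$ divides $n$, and makes one plus the signal-to-noise ratio of slot $i$ proportional to $|\lambda_i|^{2l}$. Let $y_s$ be the geometric mean of these $l$ quantities in state $s$. The stability condition of \cite[Theorem 2]{SGC} then reads $\E[y^{-n/l}]^l<|\det A|^{-2n}$, while the power is determined by their arithmetic mean. Under the condition of Corollary \ref{cor:closed}, the threshold of that scheme is therefore the right side of \eqref{eq:closed} with $|\det A|^2$ replaced by $\frac1l\sum_i|\lambda_i|^{2l}$. It is strictly larger than $P^*$ unless all $|\lambda_i|$ are equal.
\end{rem}

The water-filling power $\Pw$ is the minimum of $\sum_s\pi_sP_s$ over $P_s\ge0$ subject to
\[
\tfrac12\sum_s\pi_s\log(1+g_s^2P_s/N)\ge\log|\det A|.
\]
When all states receive power, $\Pw$ is the limit of the right side of \eqref{eq:closed} as $\mu\to0$. For jump linear controllers $\mu\ge1/2$, however large $l$ is.

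\begin{cor}\label{cor:gap}
If the fading is i.i.d. and the $|g_s|$ are not all equal, then $P^*>\Pw$.
\end{cor}
\startprf
Take an optimal allocation and define $P_s$ by $\frac n2\log(1+g_s^2P_s/N)=\sum_iR_{s,i}$. Jensen's inequality gives $\Lambda(R_i)\le\sum_s\pi_sR_{s,i}$, so these powers satisfy the water-filling constraint. If some $R_i$ is not constant in $s$, that constraint is slack. Otherwise $g_s^2P_s$ is a positive constant, so the levels $P_s+N/g_s^2$ are not all equal. In neither case are the powers optimal for water-filling.
\endprf

For comparison, we show that imposing the jump linear structure on the encoder alone creates no such gap. The scheme adds a deterministic term to the gain used in \cite{LET}. As in \cite{SX}, it spends extra power after unfavorable channel histories.

\begin{lem}\label{lem:wf}
Let $Q$ be irreducible and $P>\Pw$. If the controller is unrestricted, $\E|Z(k)|^2\to0$ can be achieved with power at most $P$. The encoder can be taken jump linear, with inputs $Z(0)$ and one scalar signal returned by the controller.
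\end{lem}
\startprf
Choose $P_s>0$ with $\sum_s\pi_sP_s<P$ such that $c=\frac12\sum_s\pi_s\log(1+S_s)>\log|\det A|$, where $S_s=g_s^2P_s/N$. Use the coordinates of Lemma \ref{lem:ach}. Assign blocks to the coordinates periodically, in runs whose lengths are multiples of the period of $Q$. We can arrange that coordinate $i$ receives a fraction $f_i$ with $f_ic>\log\gamma_i$ for some $\gamma_i>|\lambda_i|$.

Let $k_1<k_2<\cdots$ be the times assigned to coordinate $i$, and let $S(h)$ be the value of $S_s$ at time $k_h$. Put $\alpha_h=\prod_{t<h}(1+S(t))^{1/2}$ and $\kappa_h=\alpha_h+\gamma_i^{k_h}$. In state $s$, send
\[
X(k_h)=\sqrt{P_s}\,\kappa_h\big(Z^i(0)-\hat Z^i\big),
\]
where $\hat Z^i$ is the affine least-squares estimate, given the channel states, from the earlier outputs for this coordinate. The signal $\alpha_hZ^i(0)$ obeys a first-order jump linear recursion, and the controller returns $\kappa_h\hat Z^i$. So the encoder has the stated form.

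The conditional error variance $v_h$ satisfies
\[
v_h^{-1}=v_1^{-1}+\sum_{t<h}S(t)\kappa_t^2.
\]
Since $\min_sS_s>0$ and $\kappa_h/\kappa_{h-1}$ is bounded, $\kappa_h^2v_h$ is bounded by a deterministic constant. Hence $v_h=O(\gamma_i^{-2k_h})$, and $A^k(Z(0)-\hat Z)\to0$ in mean square. The controller knows $Z(k)$ up to this error, so feeding back its estimate through a stabilizing gain gives $\E|Z(k)|^2\to0$.

By the ergodic theorem, $\kappa_h/\alpha_h\to1$ almost surely. Also $\sum_{t<h}S(t)\alpha_t^2=\alpha_h^2-1$, so $\kappa_h^2v_h\to1$ almost surely. By bounded convergence, $\E[X^2(k)]\to\sum_s\pi_sP_s$.
\endprf

The controller in this proof is linear in the channel outputs, but the gain that it applies to a new output depends on past channel states. This is the operation that \eqref{eq:ctrl} cannot perform.

\begin{exmp}
Take the channel of \cite[Example 1]{SGC}: $N=1$, $n=20$, and i.i.d. equiprobable gains $1$ and $0.5$. For $\lambda=1.5$, Corollary \ref{cor:closed} gives $P^*\approx3.07$, while $\Pw=2$. With power $2.5$ this process can be stabilized in mean square. Yet at that power no periodic jump linear controller keeps it bounded in probability, whatever the encoder. For $A=\diag(1.5,1.1)$, the time-division scheme needs about $5.51$ by Remark \ref{rem:tdma}, whereas $P^*\approx4.19$ and $\Pw=2.945$.
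\end{exmp}

\section{Conclusion}

We have found the power threshold for stabilization by jump linear controllers with arbitrary causal encoders, for i.i.d. block fading and for Markov block fading with $n\ge l$. It is the value of a geometric program. For periodic controllers it is the same for mean-square boundedness and for boundedness in probability. The threshold for Markov fading with $n<l$ remains open, as does the threshold for boundedness in probability with controllers that are not periodic.

\end{document}
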